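# Integrated squared error of kernel density estimators for moving averages with non-smooth innovations

Claude

*Autonomous unpublished manuscript*

**Summary.** For infinite-order moving averages with smooth innovations, Hall and Hart showed that the mean integrated squared error (MISE) of a kernel density estimator is asymptotic to its value for independent data plus a multiple of the variance of the sample mean. We remove the smoothness assumption. If the kernel has bounded variation and the coefficients are nonnegative with $a_k=k^{-\beta+o(1)}$, $\beta>\frac12$, the expansion holds for every nondegenerate innovation law with finite variance, discrete laws included. It holds for all such laws and all one-sided sequences with $ck^{-\gamma}\le a_k\le Ck^{-\beta}$ if and only if $\gamma<\min(2\beta-\frac12,\beta+\frac12)$. For one-sided processes in this range, and symmetric probability kernels with finite variance, we also expand the integrated squared error itself and its minimum over all bandwidths.

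## 1. Introduction

Let $X_1,\dots,X_n$ be observations on the process

$$X_j=\mu+\sum_{k=-\infty}^{\infty}a_k\xi_{j-k},\tag{1.1}$$

where $\sum a_k^2<\infty$ and the innovations $\xi_j$ are independent and identically distributed, with mean zero and variance $\sigma^2\in(0,\infty)$. The kernel estimator of the marginal density $f$ is

$$\hat f(x)=(nh)^{-1}\sum_{j=1}^nK\{(x-X_j)/h\}.\tag{1.2}$$

Write $\hat f^0$ for the same estimator computed from $n$ independent observations with density $f$, and $\bar X$ for the mean of $X_1,\dots,X_n$. Hall and Hart [6] proved that

$$\int E(\hat f-f)^2\sim\int E(\hat f^0-f)^2+E(\bar X-\mu)^2\int(f')^2.\tag{1.3}$$

They assumed a fourth moment, a condition on the coefficients, and upper and lower bounds on the characteristic function $\chi$ of $\xi_0$.

Mielniczuk [10] extended (1.3) to stationary sequences whose bivariate densities admit a suitable expansion. For moving averages, Giraitis, Koul and Surgailis [4] obtained such an expansion when $\chi$ decays at a polynomial rate. Under that condition Ould Haye and Philippe [11] found the term which replaces the last one in (1.3) when long memory is cyclical. The limit theorems of Ho and Hsing [8] and Wu and Mielniczuk [13] also use smooth innovations. Ragache and Wintenberger [12] give orders of magnitude for weakly dependent sequences that need not be mixing. For functions of Gaussian processes, Hall, Lahiri and Truong [7] studied MISE, and Claeskens and Hall [1] studied the integrated squared error itself; see Hall [5] for independent data.

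Any condition that makes $\chi$ tend to zero excludes innovations with an atom. Yet Hall and Hart observed that $f$ can be infinitely differentiable even when $\xi_j=\pm1$. To our knowledge, (1.3) has not been established for such processes. The difficulty is that the variance of $\hat f$ depends on how often two observations fall within $h$ of one another. This is governed by the laws of the differences $X_j-X_0$, which need not have densities however smooth $f$ may be.

In Sect. 2 we replace smoothness of the innovations by a summability condition that controls these near ties. The resulting theorem contains that of [6]. For coefficients of one sign with power decay, and kernels of bounded variation, it applies to every innovation law allowed in (1.1). For one-sided processes whose coefficients decay at most polynomially, and symmetric probability kernels, we then strengthen (1.3) from a statement about risk to one about loss, which also covers random bandwidths. Section 3 shows that our range of exponents is exact, and that beyond it near ties can destroy consistency in MISE. Proofs are collected in Sect. 4.

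## 2. Error expansions for kernel estimators

Throughout, infinitely many $a_k$ are nonzero, and $K$ is bounded and integrable with $\int K=1$. We call the process *one-sided* if $a_k=0$ for $k<0$. (The convention in [6] differs from (1.1) by a reversal of time, which does not affect the law of $\hat f$.) Put

$$r(j)=\sigma^2\sum_ka_ka_{k+j},\qquad \bar r(j)=\sum_k|a_ka_{k+j}|,$$

$$v_n=nE(\bar X-\mu)^2=\sum_{|j|<n}(1-|j|/n)\,r(j).$$

Cancellation among the coefficients has to be limited, as the results of [11] show. We assume either that

$$\bar v_n\equiv\sum_{|j|<n}(1-|j|/n)\,\bar r(j)=O(1+v_n),\tag{2.1}$$

or the conditions of [6]: $E(\xi_0^4)<\infty$ and

$$H_n\equiv\sum_{j=1}^n\Big[\sup_k|a_ka_{k+j}|+\sup_{|k|\ge j/2}a_k^2+\Big\{\bar r(j)+\sum_{|k|\ge j/2}a_k^2\Big\}^2\Big]=o(v_n)+O(1).\tag{2.2}$$

References to (2.2) include the fourth moment. By Minkowski's inequality, (2.1) holds whenever the negative coefficients, or the positive ones, are summable.

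Near ties are controlled by one of two further conditions. The first is the usual one,

$$|\chi(t)|=O(|t|^{-c})\quad\text{as }|t|\to\infty,\text{ for some }c>0.\tag{2.3}$$

For the second, define

$$\Phi_j(t)=\sum_k\big[1-|\chi\{(a_{k+j}-a_k)t\}|^2\big].$$

We ask that there be positive numbers $\tau_1,\tau_2,\dots$ such that

$$\sum_{j\ge1}\tau_j^{-1}<\infty\qquad\text{and}\qquad\inf_{j:\,\tau_j\ge|t|}\frac{\Phi_j(t)}{\log|t|}\to\infty\quad\text{as }|t|\to\infty.\tag{2.4}$$

Thus $X_j-X_0$ has to look smooth only down to the scale $1/\tau_j$. Nothing is assumed about finer scales.

**Theorem 2.1.** *Assume (2.1) or (2.2). Assume also either (2.3), or that (2.4) holds and $K$ has bounded variation. Then $X_0$ has a density $f$ with square-integrable derivatives of all orders, and if $h=h(n)\to0$,*

$$\int\operatorname{var}(\hat f)\sim\int\operatorname{var}(\hat f^0)+E(\bar X-\mu)^2\int(f')^2\tag{2.5}$$

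*as $n\to\infty$.*

Since $\hat f$ and $\hat f^0$ have the same bias, (2.5) implies (1.3). The next result shows that (2.4) can be guaranteed by the coefficients alone. Put

$$\gamma^*(\beta)=\min(2\beta-\tfrac12,\ \beta+\tfrac12).$$

**Theorem 2.2.** *Condition (2.4) holds for every innovation law allowed in (1.1) in each of the following cases.*

*(a) $|a_k|=k^{-\beta+o(1)}$ as $k\to+\infty$, where $\beta>\frac12$.*

*(b) The process is one-sided and $ck^{-\gamma}\le|a_k|\le Ck^{-\beta}$ for large $k$, where $c,C>0$ and $\frac12<\beta\le\gamma<\gamma^*(\beta)$.*

*It also holds in the following case.*

*(c) The process is one-sided, $|a_k|^{1/k}\to1$, and $\limsup_{|t|\to\infty}|\chi(t)|<1$.*

*Remark 2.1.* Each of the two assumptions on $\chi$ in [6] implies (2.3), so Theorem 2.1 contains the main theorem of that paper.

*Remark 2.2.* Suppose the process is one-sided and $a_k$ is regularly varying with index $-\beta<-\frac12$, as in a long-memory fractional ARIMA model. Then (2.1) and case (a) apply. For kernels of bounded variation, (1.3) therefore holds with no condition on the innovations beyond $0<\sigma^2<\infty$. Centred Bernoulli, Poisson and zero-inflated innovations are covered. No monotonicity of $a_k$, or regularity of $a_{k+1}-a_k$, is needed.

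We turn now to the loss. Write

$$I(h)=\int(\hat f-f)^2,\qquad M^0(h)=\int E(\hat f^0-f)^2.$$

**Theorem 2.3.** *Assume (2.1) or (2.2), and (2.3) or (2.4). Let the process be one-sided, with $|a_k|\ge k^{-A}$ for some $A>0$ and all large $k$. Let $K$ be a symmetric probability density with bounded variation and finite variance.*

*(a) If $h_n\to0$ and $L\ge1$ is fixed, then*

$$E\sup_{h_n\le h\le Lh_n}\Big|I(h)-M^0(h)-(\bar X-\mu)^2\int(f')^2\Big|=o\{M^0(h_n)+E(\bar X-\mu)^2\}.$$

*(b) Moreover,*

$$E\Big|\inf_{h>0}I(h)-\inf_{h>0}M^0(h)-(\bar X-\mu)^2\int(f')^2\Big|=o\{n^{-4/5}+E(\bar X-\mu)^2\}.$$

*Remark 2.3.* Part (a) gives (1.3) on taking expectations. It also shows that, to first order, the loss is random only through $\bar X$. By part (b), every bandwidth $\hat h$, even one chosen with knowledge of both the data and $f$, satisfies

$$E\,I(\hat h)\ge\{1+o(1)\}\Big\{\inf_hM^0(h)+E(\bar X-\mu)^2\int(f')^2\Big\}.$$

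The deterministic bandwidth that is optimal for independent data attains this bound.

## 3. Questions of sharpness

It is natural to ask whether smoothness of $f$ would suffice for (2.5), at least when the coefficients are positive. It does not, and the exponent in Theorem 2.2(b) is exact.

**Theorem 3.1.** *Let $P(\xi_j=\pm1)=\frac12$, $\beta>\frac12$ and $\gamma\ge\gamma^*(\beta)$, and fix $K$. For each sufficiently small $\epsilon>0$ there is a sequence with $a_k=0$ for $k\le0$ and*

$$\epsilon k^{-\gamma}\le a_k\le3k^{-\beta},\qquad k\ge1,\tag{3.1}$$

*which has the following properties.*

*(a) If $\gamma\ge\beta+\frac12$, then $X_0$ has no density.*

*(b) If $\gamma<\beta+\frac12$, then $f$ has square-integrable derivatives of all orders, but (2.5) fails for some bandwidths with $h\to0$ and $nh\to\infty$.*

*(c) If $2\beta-\frac12<\gamma<\beta+\frac12$, these bandwidths may be chosen so that $\limsup_n\int\operatorname{var}(\hat f)>0$.*

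*(d) If $\max(1,2\beta-\frac12)<\gamma<\beta+\frac12$ and $K$ is a symmetric probability density with finite variance, then*

$$\limsup_{n\to\infty}\ \frac{\inf_h\int E(\hat f-f)^2}{n^{-4/5}+E(\bar X-\mu)^2}=\infty.$$

*Remark 3.1.* Fix $\gamma\ge\beta>\frac12$ and a kernel of bounded variation. Consider all one-sided sequences with $ck^{-\gamma}\le a_k\le Ck^{-\beta}$, $k\ge1$, for some $c,C>0$. By Theorems 2.1, 2.2 and 3.1, expansion (2.5) holds for all these sequences, all innovation laws in (1.1) and all $h\to0$ if and only if $\gamma<\gamma^*(\beta)$. We do not claim that (2.4) is necessary for an individual process.

*Remark 3.2.* Part (d) shows that the failure is not confined to badly chosen bandwidths. Near ties can make the best rate of a kernel estimator slower than both rates in (1.3).

*Remark 3.3.* The same construction with $\beta\le\gamma<\gamma^*(\beta)$ gives processes that are covered by Theorems 2.1 and 2.3, although no pair $(X_0,X_j)$ has a density. These theorems therefore cannot be obtained by expanding bivariate densities.

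## 4. Proofs

We take $\mu=0$, and write $C,c$ for positive constants whose values may change. The norms in $\ell^2$ and $L^2(P)$ are $\|\cdot\|$ and $\|\cdot\|_2$. Put $\lambda_j=1-|j|/n$ and

$$\omega(t)=\int e^{itx}K(x)\,dx,\qquad\varphi(t)=Ee^{itX_0},\qquad\varphi_n(t)=n^{-1}\sum_{j=1}^ne^{itX_j},$$

$$\alpha_j(t)=Ee^{it(X_j-X_0)}=\prod_k\chi\{(a_{k+j}-a_k)t\},$$

$$V_n(t)=nE|\varphi_n(t)-\varphi(t)|^2,\qquad R_n(t)=\varphi_n(t)-\varphi(t)-it\varphi(t)\bar X.$$

As in [6, Lemma 4.1], Parseval's identity and stationarity give

$$\int\operatorname{var}(\hat f)=\frac1{2\pi n}\int|\omega(ht)|^2V_n(t)\,dt,\qquad V_n=\sum_{|j|<n}\lambda_j(\alpha_j-|\varphi|^2).\tag{4.1}$$

Let $\Phi(t)=\sum_k\{1-|\chi(a_kt)|^2\}$, $\zeta=\xi_0-\xi_1$ and $b_k=e^{ia_kt\zeta}-1$. Since $1-|\chi(u)|^2=\frac12E|e^{iu\zeta}-1|^2$,

$$\Phi_j(t)=\tfrac12E\sum_k|b_{k+j}-b_k|^2\le2E\sum_k|b_k|^2=4\Phi(t).\tag{4.2}$$

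*Proof of Theorem 2.1.* We use four lemmas. The first is a standard device in the theory of concentration functions; compare Esseen [3].

**Lemma 4.1.** *If $\psi$ is a nonnegative characteristic function, its integral over any interval of length $\tau$ is at most $2\int_{-\tau}^{\tau}\psi$.*

*Proof.* The function $T(t)=(1-|t|/\tau)_+$ has a nonnegative Fourier transform. Hence $\int T(t-x)\psi(t)\,dt\le\int T(t)\psi(t)\,dt$ for every $x$. Now use $T\ge\frac12$ on $[-\tau/2,\tau/2]$. □

Define

$$\eta_k=[E\{\xi_0^2\min(a_k^2\xi_0^2,1)\}]^{1/2},\qquad\Delta_j=\bar r(j)^2+\sum_k|a_ka_{k+j}|(\eta_k+\eta_{k+j}).$$

Then $\eta_k\to0$ as $|k|\to\infty$, and $a_k^2\le C\eta_k$. For given $j$ and $t$ put

$$m_k=\chi(a_{k+j}t)\overline{\chi(a_kt)},\qquad c_k=\chi\{(a_{k+j}-a_k)t\}-m_k,$$

$$\Pi(t)=\sup_F\prod_{k\notin F}|\chi(a_kt)|,\qquad\Pi_j(t)=\sup_F\sup_{0\le s\le1}\prod_{k\notin F}|m_k+sc_k|,$$

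where $F$ ranges over sets of at most two integers.

**Lemma 4.2.** *For all $j$ and $t$,*

$$\big|\alpha_j(t)-|\varphi(t)|^2\{1+r(j)t^2\}\big|\le C(1+|t|)^4\,\Pi_j(t)\,\Delta_j,\tag{4.3}$$

$$|E(X_0e^{itX_j})-it\varphi(t)r(j)|\le C(1+|t|)^3\,\Pi(t)\,\Delta_j.\tag{4.4}$$

*Proof.* Let $u_k=e^{ia_kt\xi_0}-\chi(a_kt)$. Then $\|u_k\|_2\le\sigma|a_kt|$. Since $|e^{ix}-1-ix|\le2|x|\min(|x|,1)$,

$$\|u_k-ia_kt\xi_0\|_2\le2|a_kt|(1+|t|)\eta_k.\tag{4.5}$$

Now $c_k=E(u_{k+j}\bar u_k)$, so

$$|c_k|\le\sigma^2t^2|a_ka_{k+j}|,\qquad\Big|\sum_kc_k-r(j)t^2\Big|\le C(1+|t|)^3\Delta_j.$$

Also $|1-m_k|\le\frac12\sigma^2t^2(a_k^2+a_{k+j}^2)$.

The product $G(s)=\prod_k(m_k+sc_k)$ therefore converges locally uniformly for complex $s$, and may be differentiated factor by factor. It has $G(0)=|\varphi|^2\le\Pi_j$ and $G(1)=\alpha_j$. On $[0,1]$,

$$|G''(s)|\le\Pi_j\Big(\sum_k|c_k|\Big)^2\le Ct^4\Pi_j\,\bar r(j)^2.$$

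Furthermore,

$$\Big|G'(0)-|\varphi|^2\sum_kc_k\Big|=\Big|\sum_kc_k(1-m_k)\prod_{l\ne k}m_l\Big|\le Ct^4\Pi_j\Delta_j.$$

Taylor's theorem gives (4.3).

For (4.4), write

$$E(X_0e^{itX_j})=\sum_ka_kE(\xi_0u_{k+j})\prod_{l\ne k+j}\chi(a_lt).$$

Replace $E(\xi_0u_{k+j})$ by $i\sigma^2a_{k+j}t$, using (4.5). Then replace the product by $\varphi(t)$, from which it differs by at most $Ct^2a_{k+j}^2\Pi(t)$. □

**Lemma 4.3.** *Put $D_n=\sum_{|j|<n}\lambda_j\Delta_j$. Under (2.1) or (2.2), for each $\epsilon>0$ there is $C_\epsilon$ such that $D_n\le\epsilon v_n+C_\epsilon$ for all $n$.*

*Proof.* By symmetry,

$$D_n=\sum_{|j|<n}\lambda_j\Big\{\bar r(j)^2+2\sum_k|a_ka_{k+j}|\eta_k\Big\}.$$

Assume (2.1). Only finitely many of the numbers $\bar r(j)$ and $\eta_k$ exceed $\epsilon$. Hence

$$D_n\le3\epsilon\bar v_n+C_\epsilon\Big(1+\sup_k\sum_{|j|<n}|a_{k+j}|\Big).$$

We have $n\bar v_n=\sum_l(\sum_{j=1}^n|a_{l+j}|)^2$. A block of $\lceil n/2\rceil$ consecutive integers lies in at least $n/2$ blocks of length $n$, so the sum of $|a_k|$ over it is at most $(2\bar v_n)^{1/2}$. The supremum above is thus at most $4(2\bar v_n)^{1/2}$. It follows that $D_n\le4\epsilon\bar v_n+C_\epsilon$, which suffices.

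Assume (2.2). Then $\eta_k\le C|a_k|$, and we must bound $\sum_{|j|<n}\sum_ka_k^2|a_{k+j}|$. For given $j$, the terms with $|k|\ge|j|/2$ contribute at most $\bar r(j)^2+\sup_{|k|\ge|j|/2}a_k^2$. All remaining terms together contribute at most $\|a\|^2\sum_{|l|<2n}|a_l|$. If $a_{k_0}\ne0$ and $n\ge|k_0|$, then

$$|a_{k_0}|\sum_{|l|<2n}|a_l|\le a_{k_0}^2+2H_{3n}.$$

Therefore $D_n\le C(1+H_{3n})$. Minkowski's inequality gives $v_{3n}\le3v_n$, and the lemma follows. □

**Lemma 4.4.** *Assume (2.1) or (2.2), and let $W\ge0$ be bounded and integrable. Assume either (2.3), or that (2.4) holds and $W(u)\le C(1+u^2)^{-1}$. Then $\varphi$ decreases faster than every power of $|t|$, and if $h=h(n)\to0$,*

$$\int W(ht)\,\big|V_n(t)-1-v_nt^2|\varphi(t)|^2\big|\,dt=o(h^{-1}+v_n),\tag{4.6}$$

$$\int W(ht)\,\big|nE|R_n(t)|^2-1\big|\,dt=o(h^{-1}+v_n).\tag{4.7}$$

*Proof.* We first show that $\Pi$, and hence $\varphi$, decreases faster than every power, and that

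$$\Pi_j(t)\le C(1+|t|)^{-6}\qquad\text{for all }j\ge1\text{ and }|t|\le\tau_j.\tag{4.8}$$

By convexity,

$$|m_k+sc_k|^2\le(1-s)|\chi(a_kt)|^2+s|\chi\{(a_{k+j}-a_k)t\}|^2\le1.$$

Suppose (2.4) holds. The inequality $x\le e^{x-1}$ and (4.2) give $\Pi\le e^{1-\Phi/2}$ and $\Pi_j\le e^{1-\Phi_j/8}$. Since $\tau_j\to\infty$, (4.2) also shows that $\Phi(t)/\log|t|\to\infty$. Both claims follow.

Under (2.3) we argue as in [6] and [4]. Fix a large finite set of indices $k$ with $a_k\ne0$. On this set $|a_{k+j}-a_k|\ge|a_k|/2$ for all $j\ge j_0$, say. Keeping only these factors proves both claims, if we define $\tau_j=1$ for $j<j_0$ and $\tau_j=\infty$ for $j\ge j_0$.

By (4.1),

$$V_n-1-v_nt^2|\varphi|^2=-|\varphi|^2\{1+r(0)t^2\}+2\operatorname{Re}\sum_{j=1}^{n-1}\lambda_j\big[\alpha_j-|\varphi|^2\{1+r(j)t^2\}\big].$$

In the $j$th term, use (4.3) and (4.8) when $|t|\le\tau_j$. On the complement use $\int_{|t|>\tau_j}(1+t^2)|\varphi|^2\,dt\le C/\tau_j$. The left side of (4.6) is then at most

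$$C(1+D_n)+2\sum_{j\ge1}T_j,\qquad T_j=\int_{|t|>\tau_j}W(ht)|\alpha_j(t)|\,dt.$$

In view of Lemma 4.3, it remains to show that $h\sum_jT_j\to0$.

Fix $j\ge1$. Infinitely many of the differences $a_{k+j}-a_k$ are nonzero, for otherwise $\{a_k\}$ would be periodic in both tails and so have finite support. Lévy's theorem [9] states that an almost surely convergent series of independent variables has no atoms if the product of their largest atom probabilities is zero. So $D=X_j-X_0$ has no atoms. Let $D'$ be an independent copy of $D$, and $\widehat W$ the Fourier transform of $W$. By the Riemann–Lebesgue lemma and bounded convergence,

$$h\int W(ht)|\alpha_j(t)|^2\,dt=E\,\widehat W\{(D-D')/h\}\to0.$$

The Cauchy–Schwarz inequality gives $hT_j\to0$. This suffices under (2.3), where only finitely many $T_j$ are nonzero.

Under (2.4), note that $|\alpha_j|\le\psi_j\equiv e^{-\Phi_j/2}$. The function $\psi_j$ is a limit of compound Poisson characteristic functions and is continuous at zero, so it is a characteristic function. By (2.4), $\int_{-\tau_j}^{\tau_j}\psi_j\le C$ uniformly in $j$. Applying Lemma 4.1 to the intervals $\pm[l\tau_j,(l+1)\tau_j]$, we obtain

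$$hT_j\le Ch\sum_{l\ge1}(1+l^2h^2\tau_j^2)^{-1}\le C/\tau_j.$$

This bound is summable in $j$ and does not involve $h$. Dominated convergence completes the proof of (4.6).

Finally, (4.4) gives

$$nE\{(\varphi_n-\varphi)\bar X\}=it\varphi v_n+O\{(1+|t|)^3\Pi(t)D_n\}.$$

Hence $nE|R_n|^2=V_n-v_nt^2|\varphi|^2+O\{(1+|t|)^4\Pi(t)D_n\}$, and (4.7) follows from (4.6) and Lemma 4.3. □

Take $W=|\omega|^2$. This function is bounded and integrable, and it is at most $C(1+u^2)^{-1}$ when $K$ has bounded variation. By (4.1), (4.6) and dominated convergence,

$$n\int\operatorname{var}(\hat f)=h^{-1}\int K^2+v_n\int(f')^2+o(h^{-1}+v_n).$$

Since $n\int\operatorname{var}(\hat f^0)=h^{-1}\int K^2+O(1)$, Theorem 2.1 is proved. □

*Proof of Theorem 2.2.* Choose $0<x_1<x_2$ with $P(x_1\le|\zeta|\le x_2)>0$. Suppose that integers $N\ge1$ and $q\ne0$ satisfy

$$x_2|ta_k|\le1\quad\text{and}\quad|a_{k+qj}|\le\tfrac14|a_k|\qquad\text{for }N\le k<2N.\tag{4.9}$$

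For these $k$, and $x_1\le|\zeta|\le x_2$, we have $|b_{k+qj}-b_k|\ge\frac14x_1|ta_k|$. The triangle inequality gives $\|b_{\cdot+qj}-b\|\le|q|\,\|b_{\cdot+j}-b\|$. Hence by (4.2),

$$\Phi_j(t)\ge cq^{-2}t^2\sum_{N\le k<2N}a_k^2.\tag{4.10}$$

In cases (a) and (b) we take $\tau_j=j^{1/\theta}$ with $\theta<1$ close to 1. We then need only consider large $|t|$ and $j\ge|t|^\theta$.

In case (a), fix a small $\epsilon>0$, and let $N=\lceil|t|^{1/\beta+\epsilon}\rceil$ and $q=\lceil N^{1+\epsilon}/j\rceil$. Then (4.9) holds for large $|t|$, uniformly in $j$, and

$$\Phi_j(t)\ge t^2N^{1-2\beta+o(1)}\min(1,|t|^{2\theta}N^{-2-2\epsilon}).$$

As $\epsilon\to0$ and $\theta\to1$, the exponent of $|t|$ on the right tends to $\min(1/\beta,\,2-1/\beta)>0$. So (2.4) holds for suitable $\epsilon$ and $\theta$.

In case (b), let $N=\lceil(Cx_2|t|)^{1/\beta}\rceil$, with $C$ as in the hypothesis, and let $q=-\lceil2N/j\rceil$. Then $a_{k+qj}=0$ for $k<2N$, so (4.9) holds. By (4.10),

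$$\Phi_j(t)\ge cN^{2\beta+1-2\gamma}\min(1,N^{2\beta\theta-2}).$$

Because $\gamma<\gamma^*(\beta)$, the exponent of $N$ is positive when $\theta$ is close to 1.

In case (c), the assumption on $\chi$ implies $\sup_{|u|\ge1}|\chi(u)|<1$. The terms of $\Phi_j$ with $-j\le k<0$ give

$$\Phi_j(t)\ge c\,\#\{0\le k<j:|a_kt|\ge1\}.$$

Let $a_k\ne0$ for $k\ge k_0$. For any fixed $L$, all $k\in[k_0,L\log|t|]$ satisfy $|a_kt|\ge1$ once $|t|$ is large. Hence (2.4) holds with $\tau_j=j^2$. □

*Proof of Theorem 2.3.* The main step is a law of large numbers across frequencies. Let $\nu$ be the Cauchy law $\nu(dt)=h\,dt/\{\pi(1+h^2t^2)\}$.

**Lemma 4.5.** *Under the conditions of Theorem 2.3, if $h\le n^{-1/6}$ and $w$ is a fixed bounded measurable real function, then*

$$E\Big|\int w(ht)\{n|R_n(t)|^2-1\}\,\nu(dt)\Big|=o(1+hv_n).$$

*Proof.* Let $\mathscr F_j=\sigma(\xi_k,k\le j)$, $Z_j=e^{itX_j}$ and $p_q(t)=\prod_{0\le k<q}|\chi(a_kt)|$. Then

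$$|E(Z_j\mid\mathscr F_{j-q})|\le p_q(t).\tag{4.11}$$

Let $m$ be the power of 2 with $\log^3n\le m<2\log^3n$. With $D$ and $D'$ as in Lemma 4.4, for each fixed $j\ge1$,

$$\iint|\alpha_j(s-t)|^2\,\nu(ds)\nu(dt)=Ee^{-2|D-D'|/h}\to0.$$

We can therefore choose powers of two $l=l(n)\to\infty$ so slowly that $l^8\le m$ and

$$\sum_{j=1}^{l}\Big\{\iint|\alpha_j(s-t)|\,\nu(ds)\nu(dt)\Big\}^{1/2}\to0.\tag{4.12}$$

*Step (i): Discarding exceptional frequencies.* There is a fixed $k_0\ge1$ such that, for large $n$, $|a_k|\ge h$ whenever $k_0\le k<m$. We claim that

$$\int p_q(t-x)^\theta\,\nu(dt)\le C(\theta q)^{-1/2}\qquad(2k_0\le q\le m,\ \theta>0,\ x\in\mathbb R).\tag{4.13}$$

The argument is Esseen's [3]. By Hölder's inequality the integral is at most

$$\max_{k_0\le k<q}\int\psi\{a_k(t-x)\}\,\nu(dt),\qquad\psi(u)=\exp[-\tfrac12\theta(q-k_0)\{1-|\chi(u)|^2\}].$$

On some interval $[-u_0,u_0]$ we have $1-|\chi(u)|^2\ge cu^2$. By Lemma 4.1, $\psi$ has integral at most $C(\theta q)^{-1/2}$ over every interval of length $u_0$. Under $\nu$, the variable $a_k(t-x)$ is Cauchy with scale at least 1. The suprema of its density over consecutive intervals of length $u_0$ have a bounded sum, and (4.13) follows.

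Let $\mathscr G$ be the set of $t$ such that $p_q(t)\le e^{-\sqrt q}$ for all powers of two $q\in[l,m]$. Markov's inequality and (4.13), with $\theta=q^{-1/2}$, give $\nu(\mathscr G^c)\le Cl^{-1/4}\to0$. Hence by (4.7),

$$E\int_{\mathscr G^c}(n|R_n|^2+1)\,d\nu=o(1+hv_n),$$

and we may confine attention to $\mathscr G$. On this set $p_q\le e^{-\sqrt{q/2}}$ for all $l\le q\le m$, and $p_m\le\exp(-\log^{3/2}n)$.

*Step (ii): Removing the remote past.* Put

$$Y_j=Z_j-E(Z_j\mid\mathscr F_{j-l}),\qquad S_k=\sum_{1\le j\le k}Y_j,$$

with $S_k=0$ for $k\le0$. We use martingale projections, as in [8, 13]. For each $q$, the variables $E(Z_j\mid\mathscr F_{j-q})-E(Z_j\mid\mathscr F_{j-q-1})$ are orthogonal in $j$. So by (4.11),

$$\|n\varphi_n-S_n\|_2\le n^{1/2}\sum_{q=l}^{m-1}p_q+np_m=o(n^{1/2})$$

uniformly on $\mathscr G$. Also $(1+|t|)|\varphi|\le C|\varphi|^{1/2}\le Cp_m^{1/2}$. Hence $\|n^{1/2}R_n-n^{-1/2}S_n\|_2\to0$ uniformly on $\mathscr G$.

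It now suffices to prove, for every bounded $w$, that

$$E\Big|\int_{\mathscr G}w(ht)(n^{-1}|S_n|^2-1)\,d\nu\Big|\to0.\tag{4.14}$$

Indeed, the case $w\equiv1$ bounds $E\int_{\mathscr G}n^{-1}|S_n|^2d\nu$, and the Cauchy–Schwarz inequality then allows $n^{-1}|S_n|^2$ to be replaced by $n|R_n|^2$. Write

$$|S_n|^2=\sum_{|j-k|<l}Y_j\bar Y_k+2\operatorname{Re}\sum_{j}Y_j\bar S_{j-l},\tag{4.15}$$

where $1\le j,k\le n$.

*Step (iii): Nearby pairs.* In the first sum in (4.15), replace each $Y$ by $Z$. After division by $n$, the error on $\mathscr G$ is at most $Cle^{-\sqrt l}\to0$. The diagonal terms then contribute exactly 1. For $j\ne k$,

$$E\Big|\int_{\mathscr G}w(ht)Z_j\bar Z_k\,d\nu\Big|^2\le C\iint|\alpha_{j-k}(s-t)|\,\nu(ds)\nu(dt).$$

By (4.12), the off-diagonal terms contribute $o(1)$ to (4.14).

*Step (iv): Distant pairs.* The variable $U_j=\int_{\mathscr G}w(ht)Y_j\bar S_{j-l}\,d\nu$ is $\mathscr F_j$-measurable and satisfies $E(U_j\mid\mathscr F_{j-l})=0$. The same is true of $Y_j$. Therefore

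$$E\Big|\sum_jU_j\Big|^2\le2l\sum_jE|U_j|^2,\qquad E|S_k|^2\le2ln\quad(k\le n).$$

Put $U_j'=\int_{\mathscr G}w(ht)Z_j\bar S_{j-m}\,d\nu$. Since $|S_{j-l}-S_{j-m}|\le2m$,

$$U_j=U_j'-E(U_j'\mid\mathscr F_{j-l})+O(m).$$

Conditioning on $\mathscr F_{j-m}$, and using (4.11) and (4.13), we find that

$$E|U_j'|^2\le Cln\iint p_m(s-t)\,\nu(ds)\nu(dt)\le Cln\,m^{-1/2}.$$

Hence $E|n^{-1}\sum_jU_j|^2\le C(lm^2/n+l^2m^{-1/2})\to0$. This proves (4.14). □

We return to the theorem. Let $\tilde h=\min(h,1)$ and

$$B(h)=\int(E\hat f-f)^2,\qquad Q(h)=\frac1{2\pi}\int\omega(ht)^2|R_n(t)|^2\,dt.$$

The function $\omega$ is real, and $c\min(u^2,1)\le1-\omega(u)\le C\min(u^2,1)$. Consequently, uniformly in $h>0$,

$$c\tilde h^4\le B(h)\le C\tilde h^4,\qquad M^0(h)=B(h)+(nh)^{-1}\int K^2+O(n^{-1}).\tag{4.16}$$

By Parseval's identity,

$$2\pi I(h)=\int\big|\varphi(t)\{\omega(ht)-1+it\omega(ht)\bar X\}+\omega(ht)R_n(t)\big|^2dt.$$

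Put $\Xi=\int(1+t^2)|\varphi R_n|\,dt$ and $\Theta=\min(\bar X^4,\bar X^2)+\Xi^2+|\bar X|\,\Xi$. Expanding the square, we obtain for each $\epsilon>0$ and all $h>0$,

$$\Big|I(h)-B(h)-Q(h)-\bar X^2\int(f')^2\Big|\le C\{\tilde h^2\bar X^2+(\tilde h^2+|\bar X|)\Xi\}\le\epsilon B(h)+C_\epsilon\Theta.\tag{4.17}$$

Let $\rho_n=h_n^4+(nh_n)^{-1}+E\bar X^2$, which has the same order as $M^0(h_n)+E\bar X^2$. We claim that $E\Theta=o(\rho_n)$. By the Cauchy–Schwarz inequality and (4.7),

$$E\Xi^2\le Cn^{-1}\Big\{1+\int(1+h_n^2t^2)^{-1}\big|nE|R_n|^2-1\big|\,dt\Big\}=o(\rho_n).$$

Next split each innovation into a bounded centred part and a remainder of variance at most $\epsilon\sigma^2$. Write $\bar X=X'+X''$ accordingly. Then

$$E\min(\bar X^4,\bar X^2)\le16E(X'^4+X''^2)\le C_\epsilon(E\bar X^2)^2+16\epsilon E\bar X^2.$$

Since $E\bar X^2\to0$, the claim follows.

Part (a) is thus reduced to showing that

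$$E\sup_{h_n\le h\le Lh_n}\Big|Q(h)-(nh)^{-1}\int K^2\Big|=o(\rho_n).\tag{4.18}$$

By (4.7), the left side is at most $C(nh_n)^{-1}+o(\rho_n)$. This suffices for those $n$ with $h_n>n^{-1/6}$, since then $(nh_n)^{-1}<h_n^5$.

For the other $n$, use Lemma 4.5 with $h=h_n$. The functions $w_x(u)=\pi(1+u^2)\omega(xu)^2$, $1\le x\le L$, are uniformly bounded and continuous in $x$. By compactness and dominated convergence, they are covered by finitely many brackets $[w^-,w^+]$ of bounded functions with $\int(w^+-w^-)(1+u^2)^{-1}du\le\epsilon$. Apply the lemma to the ends of the brackets. Because $|R_n|^2\ge0$, the left side of (4.18) is at most $C\epsilon(nh_n)^{-1}+o(\rho_n)$. This proves (a).

For (b), take $L$ large and $h_n=L^{-1}n^{-1/5}$. By (4.16), $\inf M^0$ is of order $n^{-4/5}$ and equals the infimum over $[h_n,L^2h_n]$. Part (a) handles this range. Outside it, (4.17) gives

$$I(h)-\bar X^2\int(f')^2\ge\tfrac12B(h)+Q(h)-C\Theta.$$

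If $h>L^2h_n$, then $\frac12B(h)\ge cL^4n^{-4/5}\ge\inf M^0$. If $h<h_n$, choose $u_1>0$ with $|\omega|\ge\frac12$ on $[-u_1,u_1]$. Then

$$Q(h)\ge\frac1{8\pi}\int_{|t|\le u_1/h_n}|R_n|^2\,dt.$$

By Lemma 4.5, the right side differs in $L^1$ by $o(\rho_n)$ from $u_1Ln^{-4/5}/(4\pi)$, which exceeds $\inf M^0$ when $L$ is large. This proves (b). □

*Proof of Theorem 3.1.* As in Erdős's singular Bernoulli convolutions [2], we arrange that many coefficients are close to multiples of a small number. The first two steps are valid for any $\gamma\ge\beta>\frac12$ and $\epsilon\le1/(4\pi)$.

*Step (i): Rounding the coefficients.* Choose integers $N_l$ with

$$N_{l+1}\ge4N_l,\qquad\sum_{l'>l}N_{l'}^{1/2-\beta}\le e^{-N_l}.$$

For $N=N_l$, put $\delta=N^{-\beta}$, $s_k=0$ for $k\le0$, and

$$s_k=\epsilon\min(kN^{-\gamma-1},k^{-\gamma}),\qquad k\ge1.$$

Start from $a_k=\epsilon k^{-\gamma}$, $k\ge1$. At stage $l$, increase each of $a_1,\dots,a_N$ by less than $\delta$, so that $a_k-s_k\in\delta\mathbb Z$. At that stage $a_k=s_k$ for $k>N$.

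The limiting sequence satisfies (3.1), because $\sum_{N_l\ge k}N_l^{-\beta}\le2k^{-\beta}$. For each $l$,

$$a_k\equiv s_k+e_k\pmod\delta,\qquad\|e\|\le e^{-N},\tag{4.19}$$

where $e$ is the total change made after stage $l$. From now on $N\to\infty$ through the values $N_l$, and $t_0=2\pi/\delta$.

*Step (ii): Characteristic functions near $t_0$.* By (3.1), there is $y_0>0$, independent of $\epsilon$, with $2y_0\|a\|\le\frac14$. For $|y|\le y_0$, (4.19) gives $\alpha_j(t_0+y)=\prod_k\cos z_k$, where

$$z_k=t_0(s_{k+j}-s_k)+\{t_0(e_{k+j}-e_k)+y(a_{k+j}-a_k)\}.$$

For large $N$, the sequence in braces has norm at most $\frac12$. Also $|t_0(s_{k+j}-s_k)|\le2\pi\epsilon\le\frac12$. So every $|z_k|\le1$, and $\alpha_j(t_0+y)\ge0$ for all $j$.

Direct calculation gives $\|s_{\cdot+1}-s\|\le C_0\epsilon N^{-\gamma-1/2}$, where $C_0$ depends only on $\gamma$. Put

$$J=(4\pi C_0\epsilon)^{-1}N^{\gamma-\beta+1/2}.$$

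If $|j|\le J$, then $t_0\|s_{\cdot+j}-s\|\le\frac12$, and so $\|z\|\le1$. Hence

$$\alpha_j(t_0+y)\ge1-\tfrac12\|z\|^2\ge\tfrac12\qquad(|j|\le J,\ |y|\le y_0).\tag{4.20}$$

Since $J\to\infty$, no $\alpha_j$ tends to zero at infinity. This justifies Remark 3.3.

*Step (iii): The marginal distribution.* If $\gamma\ge\beta+\frac12$, then $t_0\|s\|\le C\epsilon$. For small $\epsilon$ and large $N$, therefore,

$$\varphi(t_0)=\prod_k\cos\{t_0(s_k+e_k)\}\ge\tfrac12.$$

The Riemann–Lebesgue lemma gives (a).

Suppose henceforth that $\gamma<\beta+\frac12$. Then $\beta<1$ and $\gamma\ge2\beta-\frac12$. Keep only the factors of $\varphi$ with $k\ge(3|t|)^{1/\beta}$, and use $\cos x\le e^{-x^2/2}$ for $|x|\le1$. This gives

$$|\varphi(t)|\le\exp(-c|t|^{(2\beta+1-2\gamma)/\beta}),\qquad|t|\ge1,\tag{4.21}$$

so $f$ has the stated smoothness.

*Step (iv): A lower bound for the variance.* Let $n\ge2J$, with $n$ bounded by a fixed power of $N$. By (4.1), (4.20), (4.21) and nonnegativity of the remaining $\alpha_j$,

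$$V_n(t_0+y)\ge\tfrac14J-n|\varphi(t_0+y)|^2\ge\tfrac18J\qquad(|y|\le y_0)$$

for large $N$. Let $|\omega|\ge\frac12$ on $[-u_1,u_1]$, and put $h_*=u_1\delta/7$. Since $V_n\ge0$ everywhere, (4.1) yields

$$\int\operatorname{var}(\hat f)\ge c_1J/n\qquad\text{for all }h\le h_*,\tag{4.22}$$

where $c_1=y_0/(32\pi)$ does not depend on $\epsilon$.

*Step (v): Choice of sample size.* We specify $n$ and $h$ along a subsequence; for other $n$ take $h=n^{-1/2}$.

If $\gamma>2\beta-\frac12$, take $n=\lceil2J\rceil$ and $h=h_*$. Then $nh\to\infty$, while $\int\operatorname{var}(\hat f)\ge c_1/3$ by (4.22). The right side of (2.5) tends to zero. This proves (c), and also (b) in this case.

If $\gamma=2\beta-\frac12$, then $Jh_*=u_1/(28\pi C_0\epsilon)$. Take $n=\lceil J\log J\rceil$ and $h=h_*$, so that $nh\to\infty$. By (3.1), $v_n=O(n^{2-2\beta})=o(h^{-1})$. The right side of (2.5) is therefore asymptotic to $(nh)^{-1}\int K^2$. By (4.22), the ratio of the left side to the right has lower limit at least $c_1Jh_*/\int K^2$ along the subsequence. This exceeds 1 for small $\epsilon$, which completes (b).

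For (d), take $n=\lceil J\delta^{-4}\rceil$. If $h\le h_*$, the integrated variance is at least $c\delta^4$, by (4.22). If $h>h_*$, the integrated squared bias is at least $c\delta^4$, as in (4.16). Thus

$$\inf_h\int E(\hat f-f)^2\ge c\delta^4.$$

On the other hand, $n^{-4/5}\le(J\delta)^{-4/5}\delta^4=o(\delta^4)$. Since $\gamma>1$, we have $\sum_k|a_k-e_k|=O(N^{1-\beta})$, and so

$$v_n\le2\Big(\sum_k|a_k-e_k|\Big)^2+2n\|e\|^2=O(N^{2-2\beta})=o(J),$$

the last step because $\beta+\gamma>\frac32$. Hence $E\bar X^2=o(\delta^4)$, and (d) follows. □

## References

1. Claeskens, G., Hall, P.: Effect of dependence on stochastic measures of accuracy of density estimators. Ann. Statist. **30**, 431–454 (2002)
2. Erdős, P.: On a family of symmetric Bernoulli convolutions. Amer. J. Math. **61**, 974–976 (1939)
3. Esseen, C.G.: On the Kolmogorov–Rogozin inequality for the concentration function. Z. Wahrscheinlichkeitstheor. Verw. Geb. **5**, 210–216 (1966)
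4. Giraitis, L., Koul, H.L., Surgailis, D.: Asymptotic normality of regression estimators with long memory errors. Statist. Probab. Lett. **29**, 317–335 (1996)
5. Hall, P.: Limit theorems for stochastic measures of the accuracy of density estimators. Stochastic Processes Appl. **13**, 11–25 (1982)
6. Hall, P., Hart, J.D.: Convergence rates in density estimation for data from infinite-order moving average processes. Probab. Th. Rel. Fields **87**, 253–274 (1990)
7. Hall, P., Lahiri, S.N., Truong, Y.K.: On bandwidth choice for density estimation with dependent data. Ann. Statist. **23**, 2241–2263 (1995)
8. Ho, H.-C., Hsing, T.: On the asymptotic expansion of the empirical process of long-memory moving averages. Ann. Statist. **24**, 992–1024 (1996)
9. Lévy, P.: Sur les séries dont les termes sont des variables éventuelles indépendantes. Studia Math. **3**, 119–155 (1931)
10. Mielniczuk, J.: On the asymptotic mean integrated squared error of a kernel density estimator for dependent data. Statist. Probab. Lett. **34**, 53–58 (1997)
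11. Ould Haye, M., Philippe, A.: Marginal density estimation for linear processes with cyclical long memory. arXiv:1012.5278 (2010)
12. Ragache, N., Wintenberger, O.: Convergence rates for density estimators of weakly dependent time series. arXiv:math/0603254 (2006)
13. Wu, W.B., Mielniczuk, J.: Kernel density estimation for linear processes. Ann. Statist. **30**, 1441–1459 (2002)
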